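\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\begin{document}
\title{A Short Proof of the Sima--Chen Inner Bound for 3-Receiver Gaussian Broadcast Channels with Receiver Message Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sima and Chen gave an inner bound on the capacity region of the 3-receiver Gaussian broadcast channel with private messages, valid for all 64 configurations of receiver message side information. This paper gives a short, self-contained proof of the full bound. The right-hand side of each rate constraint is read as the size of a union of sets of bit positions, and the message bits are placed in these positions by Hall's theorem or by a greedy choice. The resulting strings are carried by a single random code, which is analyzed by comparing volumes of balls. The proof needs no Gelfand-Pinsker theorem, no typicality, no Fourier-Motzkin elimination, and no separate channel codes for different configurations. For completeness, we also deduce from Bergmans' converse the known fact that the bound is tight in 46 configurations.
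\end{abstract}

\section{Introduction}
When a relay broadcasts to the users from which it has collected data, each user may already hold messages meant for the others. This is the setting of a broadcast channel with receiver message side information. For the Gaussian channel with two receivers the capacity region is known \cite{wu}. For three receivers, Yoo, Liu and Xue \cite{yoo} determined it to within a constant gap by separate index and channel coding.

Sima and Chen \cite[Theorem 2]{sima} found an inner bound that is given by one formula for all 64 configurations, and showed that it is tight in 46 of them. Their proof starts from a network-coded Gelfand-Pinsker theorem, which is established by typicality with two different index functions. It then distinguishes four classes of configurations, one with subcases, and assigns dirty-paper parameters and decoding procedures to each. Fourier-Motzkin elimination removes the split rates. Asadi, Ong and Johnson \cite{asadi} determined the capacity region in 52 configurations, including these 46, and gave inner bounds for the rest. They divide the configurations into eight groups, with a scheme for each group and further schemes for exceptional members. One of their schemes is a three-layer dirty-paper code due to Oechtering et al.\ \cite{oechtering}.

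In this paper we prove the Sima--Chen inner bound in two steps. First, we build a three-layer code with one decoding rule. The rule serves both a receiver that knows the interference and a receiver for which the interference has been precoded. Second, we observe that the rate constraints are Hall-type conditions on sets of bit positions. One placement of the message bits then does the work of rate splitting, multiplexing and network coding together. The only external result used, beyond elementary probability, is Hall's marriage theorem \cite{hall}.

Several ingredients are borrowed. The choice of layers, and the combination of precoding with successive decoding, come from \cite{sima}. Binning with MMSE scaling is due to Costa \cite{costa}. The error identity \eqref{error} below, and the use of a signal that is independent of the interference, follow the lattice scheme of Erez, Shamai and Zamir \cite{esz}. A single-user sphere-packing account of Costa's result with uniformly scattered points appears in \cite[Section 10.3]{tse}. Using side information to shorten the decoder's list is as in \cite{tuncel}, and thinking in bit levels is as in \cite{yoo}. Our placement lemma is a small list-coloring statement of the kind studied in \cite{hilton}. The contribution here is the proof obtained from these ideas; we claim no new rates.

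\section{System Model}
Let $\mathcal I=\{1,2,3\}$. In a block of length $n$, receiver $i\in\mathcal I$ observes
\begin{equation}\label{channel}
Y_i=x+Z_i .
\end{equation}
Every codeword $x\in\mathbb R^n$ satisfies $\|x\|^2\le nP$, where $P>0$. The noise $Z_i$ has i.i.d.\ $\mathcal N(0,N_i)$ entries, and $0<N_1<N_2<N_3$.

The messages $W_1,W_2,W_3$ are independent and uniform. Message $W_i$ has $\lceil nR_i\rceil$ bits and is requested by receiver $i$. We put $a_{ij}=1$ if receiver $i$ knows $W_j$ in advance and $a_{ij}=0$ otherwise, with $a_{ii}=0$. A triple of nonnegative rates is achievable if the average error probability can be made to vanish as $n\to\infty$. The capacity region is the closure of the set of achievable triples.

We write $C(z)=\frac12\log_2(1+z)$ and $R(\mathcal V)=\sum_{k\in\mathcal V}R_k$. The closed ball in $\mathbb R^n$ with center $v$ and radius $r$ is $\mathbb B(v,r)$. Given layer powers $P_1,P_2,P_3\ge0$, let
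\begin{equation}
N_{il}=N_i+\sum_{m<l}P_m,\qquad c_{il}=C\Big(\frac{P_l}{N_{il}}\Big).
\end{equation}
Thus $c_{1l}\ge c_{2l}\ge c_{3l}$.

\section{Layered Coding with Random Points in a Ball}\label{sec:code}
In this section the powers $P_l$ are positive and their sum is less than $P$. Fix $0<\epsilon<\min_{i,l}c_{il}$ and put
\[
b_{il}=\lfloor n(c_{il}-\epsilon)\rfloor .
\]
Layer $l$ carries a binary string $t_l$ of length $b_{1l}$, which is to be recovered by a set of receivers $\mathcal D_l\subseteq\mathcal I$. Layers are processed in the order $3,2,1$.

\textbf{\emph{Definition 1:}} A receiver $i\in\mathcal D_l$ is \emph{informed} at layer $l$ if $i\in\mathcal D_m$ for all $m>l$.

\textbf{\emph{Theorem 1:}} Suppose that, for each $l$,
\begin{enumerate}
\item[(a)] at most one receiver in $\mathcal D_l$ is not informed at layer $l$;
\item[(b)] each $i\in\mathcal D_l$ is given all bits of $t_l$ after the first $b_{il}$.
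\end{enumerate}
Then there is a random code obeying the power constraint for which, with probability tending to one uniformly in $(t_1,t_2,t_3)$, every $i\in\mathcal D_l$ recovers $t_l$ for every $l$.

\begin{IEEEproof}
Let $\beta_{il}=P_l/(P_l+N_{il})$. If some $i\in\mathcal D_l$ is not informed at layer $l$, set $\alpha_l=\beta_{il}$; this is unambiguous by (a). Otherwise set $\alpha_l=0$. Let $r_l=\sqrt{nP_l}$ and $\rho=r_1+r_2+r_3$.

\emph{Codebook generation:} For each layer $l$ and each possible string, draw an ordered bin of $T_l=\lceil n(\rho/r_l)^n\rceil$ points. All points are independent and uniform on $\mathbb B(0,\rho)$. A point falls in a given ball of radius $r$ with probability at most $(r/\rho)^n$, with equality if that ball lies inside $\mathbb B(0,\rho)$.

\emph{Encoding:} For $l=3,2,1$, let $s_l=\sum_{m>l}x_m$. Search the bin of $t_l$ for its first point $u_l$ in $\mathbb B(\alpha_ls_l,r_l)$, and put $x_l=u_l-\alpha_ls_l$. If the search fails, put $x_l=0$. Send $x=x_1+x_2+x_3$, unless $\|x\|^2>nP$, in which case send $0$.

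\emph{Decoding:} At layer $l$, receiver $i\in\mathcal D_l$ forms
\begin{equation}\label{estimate}
v_{il}=\beta_{il}Y_i+(\alpha_l-\beta_{il})s_l .
\end{equation}
An informed receiver obtains $s_l$ by running the encoder on the strings it has already decoded. An uninformed receiver does not need $s_l$, because its coefficient is zero. Among the $2^{b_{il}}$ strings consistent with (b), the receiver looks for a unique one whose bin meets $\mathbb B(v_{il},\tau_{il})$, where
\[
\tau_{il}=r_l\,2^{-c_{il}+\epsilon/2}.
\]

\emph{Analysis of the probability of error:} Fix the strings. Define $v_{il}$ using the true $s_l$ and $Y_i=x_1+x_2+x_3+Z_i$. By induction over the layers, all decisions are correct unless one of the following events occurs:
\begin{enumerate}
\item[$E_1$:] a search fails, or $\|x_1+x_2+x_3\|^2>nP$;
\item[$E_2$:] all searches succeed, but some $\|v_{il}-u_l\|>\tau_{il}$;
\item[$E_3$:] the bin of a wrong candidate meets $\mathbb B(v_{il},\tau_{il})$ for some $l$ and $i\in\mathcal D_l$.
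\end{enumerate}

We always have $\|x_m\|\le r_m$ and $0\le\alpha_l\le1$, so the search ball lies inside $\mathbb B(0,\rho)$. Hence, given $(x_m)_{m>l}$, the search fails with probability
\[
\big(1-(r_l/\rho)^n\big)^{T_l}\le e^{-n},
\]
and otherwise $x_l$ is uniform on $\mathbb B(0,r_l)$. This conditional law depends neither on $(x_m)_{m>l}$ nor on the strings. Therefore $x_1,x_2,x_3,Z_i$ are independent and rotation invariant.

Any two of these four vectors, say $g$ and $g'$, satisfy
\[
\mathsf E\langle g,g'\rangle^2=\tfrac1n\,\mathsf E\|g\|^2\,\mathsf E\|g'\|^2=O(n),
\]
so $\langle g,g'\rangle/n\to0$ in probability. Also $\|Z_i\|^2/n\to N_i$ in probability. Expanding the square gives, for fixed reals $\gamma_0,\dots,\gamma_3$,
\begin{equation}\label{norm}
\frac1n\Big\|\gamma_0Z_i+\sum_{m=1}^3\gamma_mx_m\Big\|^2
\le\gamma_0^2N_i+\sum_{m=1}^3\gamma_m^2P_m+o(1),
\end{equation}
where $o(1)$ tends to zero in probability. Since $\sum_mP_m<P$, it follows that $\Pr(E_1)\to0$.

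If the search succeeds, then $u_l=\alpha_ls_l+x_l$, and $s_l$ cancels from the estimation error:
\begin{equation}\label{error}
v_{il}-u_l=(\beta_{il}-1)x_l+\beta_{il}\Big(Z_i+\sum_{m<l}x_m\Big).
\end{equation}
We apply \eqref{norm} to the right-hand side. Since
\[
(1-\beta_{il})^2P_l+\beta_{il}^2N_{il}=P_l2^{-2c_{il}}=2^{-\epsilon}\tau_{il}^2/n,
\]
we get $\Pr(E_2)\to0$.

Finally, $v_{il}$ is a function of the noise and of the three bins used by the encoder, so it is independent of all other bins. As $T_l\le(n+1)(\rho/r_l)^n$, each pair $(i,l)$ contributes to $\Pr(E_3)$ at most
\[
2^{b_{il}}\,T_l\,(\tau_{il}/\rho)^n\le(n+1)2^{-n\epsilon/2}\to0 .
\]
None of these bounds depends on the strings.
\end{IEEEproof}

\textbf{\emph{Remark 1:}} The parameter $\alpha_l$ does not appear in \eqref{error}. This is why tuning a layer to one receiver costs the informed receivers nothing.

\section{Inner and Outer Bounds on the Capacity Region}
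We first prove the inner bound, which is the main result. The second subsection recalls why it is tight in 46 configurations and is not used in that proof.

\subsection{Inner Bound Achieved by Placing Bits in Layers}
\textbf{\emph{Definition 2:}} A set $\mathcal V\subseteq\mathcal I$ is \emph{acyclic} if the arcs $i\to j$ with $a_{ij}=1$ form no directed cycle within $\mathcal V$. It is \emph{complete} if $a_{ji}=1$ whenever $i<j$ are in $\mathcal V$. A pair $\{i,j\}$ is \emph{mutual} if $a_{ij}=a_{ji}=1$.

As in \cite{sima}, let $\mathcal K_l$ be the inclusion-maximal complete set $\mathcal K\ni l$ with the least value of $\min\mathcal K+\max\mathcal K$. By maximality,
\begin{equation}\label{all}
\mathcal I\text{ complete}\ \Longrightarrow\ \mathcal K_1=\mathcal K_2=\mathcal K_3=\mathcal I .
\end{equation}
Call $\mathcal V$ \emph{admissible} if $\mathcal V\cap\mathcal K_l$ is acyclic (possibly empty) for every $l$.

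\textbf{\emph{Theorem 2}} \cite[Theorem 2]{sima}\textbf{\emph{:}} Let $\mathcal R_{in}$ be the set of nonnegative rate triples for which there are $P_1,P_2,P_3\ge0$ with sum $P$ such that
\begin{equation}\label{inner}
R(\mathcal V)\le\sum_{l=1}^3C\Big(\frac{P_l}{\min_{i\in\mathcal V\cap\mathcal K_l}N_i+\sum_{m<l}P_m}\Big)
\end{equation}
for all admissible $\mathcal V$, where a term with $\mathcal V\cap\mathcal K_l=\emptyset$ is zero. For every side information configuration, $\mathcal R_{in}$ is contained in the capacity region of \eqref{channel}.

The $l$th term of \eqref{inner} equals $\max_{i\in\mathcal V\cap\mathcal K_l}c_{il}$, which is the length of a union of nested intervals. The next lemma exploits this. We use Hall's theorem \cite{hall} in its usual form: finitely many finite sets have distinct representatives if any $q$ of them together contain at least $q$ elements, for every $q$.

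\textbf{\emph{Lemma 1:}} Let $A_1,A_2,A_3$ be finite sets and $d_1,d_2,d_3$ nonnegative integers. Suppose that
\begin{enumerate}
\item[(i)] $\sum_{k\in\mathcal V}d_k\le|\bigcup_{k\in\mathcal V}A_k|$ for every $\mathcal V\subseteq\mathcal I$ that contains no mutual pair;
\item[(ii)] if $\{i,j\}$ is mutual and $h$ is the third receiver, then one of $A_h\cap A_i$ and $A_h\cap A_j$ contains the other.
\end{enumerate}
Then there are sets $B_k\subseteq A_k$ with $|B_k|=d_k$ such that two of them intersect only if their receivers form a mutual pair.

\begin{IEEEproof}
If there is no mutual pair, apply Hall's theorem to the family with $d_k$ copies of $A_k$ for each $k$.

Otherwise let $\{i,j\}$ be mutual, with $A_h\cap A_j\subseteq A_h\cap A_i$. List the elements of $A_h$, first those outside $A_i$, then those in $A_i\setminus A_j$, and then those in $A_j$. Let $B_h$ consist of the first $d_h$ elements. For each $k\in\{i,j\}$, the set $B_h$ either misses $A_k$ or contains $A_h\setminus A_k$. Hence
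\[
|A_k\setminus B_h|=|A_k|\quad\text{or}\quad|A_k\setminus B_h|=|A_k\cup A_h|-d_h .
\]
If $\{h,k\}$ is not mutual, both values are at least $d_k$ by (i), and we choose $B_k$ inside $A_k\setminus B_h$. If it is mutual, we choose $B_k$ anywhere in $A_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 2]
We may assume that the $P_l$ are positive with sum less than $P$, and that \eqref{inner} is strict for all nonempty admissible $\mathcal V$. To arrange this, multiply the rates by a factor slightly below one and then perturb the powers. The right-hand side of \eqref{inner} is continuous in the powers, and it is positive for positive powers because $l\in\mathcal K_l$. Since the capacity region is closed, nothing is lost.

\emph{Step 1 (Choosing positions):} With $b_{kl}$ as in Section~\ref{sec:code}, let $d_k=\lceil nR_k\rceil$ and
\[
A_k=\{(l,p):\ k\in\mathcal K_l,\ 1\le p\le b_{kl}\}.
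\]
Then
\begin{equation}\label{union}
\Big|\bigcup_{k\in\mathcal V}A_k\Big|=\sum_{l=1}^3\max_{k\in\mathcal V\cap\mathcal K_l}b_{kl},
\end{equation}
where an empty maximum is zero. Every directed cycle has an arc $i\to j$ with $i<j$, and inside a complete set such an arc gives a mutual pair. So every $\mathcal V$ without a mutual pair is admissible. For small $\epsilon$ and large $n$, condition (i) now follows from \eqref{union} and the strict form of \eqref{inner}.

Condition (ii) is clear if $A_h$ misses $A_i$ or $A_j$. If it meets both, then $\{h,i\}$ and $\{h,j\}$ each lie in some $\mathcal K_l$ and are complete. The mutual pair $\{i,j\}$ is also complete. Hence $\mathcal I$ is complete, and \eqref{all} gives $A_3\subseteq A_2\subseteq A_1$. Thus Lemma 1 provides sets $B_1,B_2,B_3$.

Write the $d_k$ bits of $W_k$ in the positions of $B_k$. Let bit $p$ of $t_l$ be the sum modulo 2 of the bits written in position $(l,p)$, an empty sum being zero.

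\emph{Step 2 (Sending the strings):} We apply Theorem 1 with
\[
\mathcal D_l=\mathcal K_l\cup\{1\}.
\]
For (a), every member of $\mathcal D_3$ is informed at layer 3. Since $1,3\in\mathcal D_3$, only receiver 2 can be uninformed at layer 2. At layer 1, receiver 1 is informed. If both other receivers belong to $\mathcal D_1$, then $\mathcal K_1=\mathcal I$, and all receivers are informed by \eqref{all}.

For (b), receiver 1 needs no bits, as $t_l$ has length $b_{1l}$. Let $i\in\mathcal K_l$ and $p>b_{il}$. If a bit of $W_k$ is written in $(l,p)$, then $k\in\mathcal K_l$ and $b_{kl}>b_{il}$, so $k<i$. Since $\mathcal K_l$ is complete, receiver $i$ knows $W_k$. It can therefore compute bit $p$ of $t_l$.

\emph{Step 3 (Reading the messages):} With probability tending to one, receiver $k$ recovers $t_l$ whenever $k\in\mathcal K_l$, and so learns the sum in every position of $B_k$. Any other bit in such a sum belongs to a receiver that is mutual with $k$. Receiver $k$ knows that bit and subtracts it, which yields $W_k$. The error probability averaged over messages and codebooks tends to zero, so it does so along some sequence of fixed codebooks.
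\end{IEEEproof}

\textbf{\emph{Remark 2:}} The tie-breaking rule in the definition of $\mathcal K_l$ was not used. Theorem 2 holds for any choice of maximal complete sets $\mathcal K_l\ni l$.

\subsection{An Outer Bound and the Tight Configurations}
The statements in this subsection are those of \cite[Theorems 3 and 4]{sima}, with the clarification in Remark 3. The outer bound follows by a standard reduction to the channel without side information.

\textbf{\emph{Definition 3:}} A sequence $(\mathcal V_1,\dots,\mathcal V_J)$ of nonempty acyclic sets is \emph{degraded} if $i<i'$ and $a_{i'i}=0$ whenever $i\in\mathcal V_j$, $i'\in\mathcal V_{j'}$ and $j<j'$.

\textbf{\emph{Theorem 3:}} For every triple in the capacity region and every degraded sequence, there are $Q_1,\dots,Q_J\ge0$ with sum $P$ such that
\begin{equation}\label{outer}
R(\mathcal V_j)\le C\Big(\frac{Q_j}{N_{\min\mathcal V_j}+\sum_{m<j}Q_m}\Big),\quad j=1,\dots,J.
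\end{equation}

\begin{IEEEproof}
Take codes with vanishing error probability. Fix the messages outside $\bigcup_j\mathcal V_j$ at values for which the conditional error probability is at most the average.

The set $\mathcal U_j=\mathcal V_j\cup\dots\cup\mathcal V_J$ is acyclic, and its members know no message of $\mathcal V_1\cup\dots\cup\mathcal V_{j-1}$. Order $\mathcal U_j$ so that each member knows only fixed messages and messages of earlier members. Receiver $\min\mathcal V_j$ can simulate the output of any member by adding independent noise. Running their decoders in this order, it recovers all messages of $\mathcal U_j$ without side information. Its error probability is at most the sum of theirs.

The rates $R(\mathcal V_j)$ are thus achievable on the Gaussian broadcast channel without side information whose noise variances are $N_{\min\mathcal V_1}<\dots<N_{\min\mathcal V_J}$. Bergmans' converse \cite{bergmans} states that the capacity region of that channel is contained in the closed region \eqref{outer}.
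\end{IEEEproof}

\textbf{\emph{Remark 3:}} In \cite{sima} the condition of Definition 3 is written for consecutive sets only. It must be imposed on all pairs. Otherwise $(\{1\},\{2\},\{3\})$ would qualify when $a_{31}=1$ and $a_{21}=a_{32}=0$. Then $R_3=C(P/N_3)$ would force $R_1=0$, although Theorem 2 allows $R_1=C(P/N_1)-C(P/N_3)$ with $R_2=0$.

\textbf{\emph{Theorem 4:}} The region $\mathcal R_{in}$, the outer bound of Theorem 3 and the capacity region coincide when the maximal complete sets are
\begin{enumerate}
\item $\{1,2,3\}$;
\item $\{i,h\}$ and $\{j,h\}$, with $i<j$ and $a_{ih}=a_{jh}=1$;
\item $\{1,2\}$ and $\{3\}$, or $\{1\}$ and $\{2,3\}$;
\item $\{1\}$, $\{2\}$ and $\{3\}$.
\end{enumerate}

\begin{IEEEproof}
Given a triple that satisfies the outer bound, we find powers satisfying \eqref{inner}. Powers that are not mentioned are zero. In cases 1, 3 and 4 the maximal complete sets are disjoint, so by addition it suffices to check acyclic sets $\mathcal V$ lying inside one of them.

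\emph{Case 1:} Take $P_1=P$ and use the one-term sequences $(\mathcal V)$.

\emph{Case 2:} Here $a_{ji}=0$, $\mathcal K_1=\{i,h\}$ and $\mathcal K_j=\{j,h\}$. The sequence $(\{i\},\{j\})$ gives $Q_1,Q_2$. Taking $P_1=Q_1$ and $P_j=Q_2$ satisfies \eqref{inner} for $\mathcal V\subseteq\{i,j\}$. Now let $\mathcal V\ni h$ be admissible. Each other $k\in\mathcal V$ has $a_{kh}=1$, hence $a_{hk}=0$, and hence $h<k$ by completeness. So $\mathcal V$ is acyclic with minimum $h$. The sequence $(\mathcal V)$ gives $R(\mathcal V)\le C(P/N_h)=c_{h1}+c_{hj}$, which is \eqref{inner}.

\emph{Case 3:} Take $P_1=q$ and $P_3=P-q$ with $q\in[0,P]$. Each nonempty acyclic $\mathcal V\subseteq\mathcal K_1$ imposes a lower bound on $q$, and each nonempty acyclic $\mathcal V'\subseteq\mathcal K_3$ imposes an upper bound. Every such pair $(\mathcal V,\mathcal V')$ is degraded, so by \eqref{outer} no lower bound exceeds an upper bound. Let $q$ be the largest lower bound.

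\emph{Case 4:} Take $P_l=Q_l$ from the sequence $(\{1\},\{2\},\{3\})$.
\end{IEEEproof}

\textbf{\emph{Remark 4:}} The four cases contain $8$, $8+4+2$, $16$ and $8$ configurations, which is 46 in total.

\section{Conclusion}
We have proved the Sima--Chen inner bound for all 64 side information configurations of the 3-receiver Gaussian broadcast channel, using one layered code and one placement lemma. The code reduces the channel to three binary strings, and the rate constraints guarantee that the messages fit into them. The coding theorem for general channels with state \cite[Theorem 1]{sima} and the convex-hull description of $\mathcal R_{in}$ \cite[Proposition 1]{sima} are not needed, and we have not reproved them. Nor have we addressed the additional configurations settled in \cite{asadi}.

\begin{thebibliography}{99}
\bibitem{wu} Y. Wu, ``Broadcasting when receivers know some messages a priori,'' in \emph{Proc. IEEE ISIT}, 2007, pp. 1141--1145.
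\bibitem{yoo} J. W. Yoo, T. Liu, and F. Xue, ``Gaussian broadcast channels with receiver message side information,'' in \emph{Proc. IEEE ISIT}, 2009, pp. 2472--2476.
\bibitem{sima} J. Sima and W. Chen, ``Joint network and Gelfand-Pinsker coding for 3-receiver Gaussian broadcast channels with receiver message side information,'' arXiv:1407.8409, 2014.
\bibitem{asadi} B. Asadi, L. Ong, and S. J. Johnson, ``Optimal coding schemes for the three-receiver AWGN broadcast channel with receiver message side information,'' arXiv:1411.5461, 2014.
\bibitem{oechtering} T. J. Oechtering, H. T. Do, and M. Skoglund, ``Achievable rates for embedded bidirectional relaying in a cellular downlink,'' in \emph{Proc. IEEE ICC}, 2010.
\bibitem{hall} P. Hall, ``On representatives of subsets,'' \emph{J. London Math. Soc.}, vol. 10, pp. 26--30, 1935.
\bibitem{costa} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 3, pp. 439--441, 1983.
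\bibitem{esz} U. Erez, S. Shamai, and R. Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 11, pp. 3820--3833, 2005.
\bibitem{tse} D. Tse and P. Viswanath, \emph{Fundamentals of Wireless Communication}. Cambridge University Press, 2005.
\bibitem{tuncel} E. Tuncel, ``Slepian-Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 4, pp. 1469--1482, 2006.
\bibitem{hilton} A. J. W. Hilton and P. D. Johnson Jr., ``Extending Hall's theorem,'' in \emph{Topics in Combinatorics and Graph Theory}. Physica-Verlag, 1990.
\bibitem{bergmans} P. P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 2, pp. 279--280, 1974.
\end{thebibliography}
\end{document}
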